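# Learning Ordered Binary Decision Diagrams with a Partially Known Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered binary decision diagrams (obdds) can be learned with membership and equivalence queries when the variable ordering is given. We determine how much of the ordering has to be given. Our algorithm receives a partial order on the variables and finds an obdd for the target of minimum size over all linear extensions. Its running time is polynomial in that size and in the number of ideals of the partial order. Conversely, for every class of partial orders with superpolynomially many ideals, no learner succeeds with polynomially many queries and polynomial-size obdds. This needs no complexity assumption. The algorithm also improves the known query bounds for a fully given ordering, where it reaches the optimal order of equivalence queries for polynomial-time learning.

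## 1 Introduction

An ordered binary decision diagram (obdd) is a branching program that reads its variables in a fixed order. For each order, a boolean function has a unique smallest obdd, which can be manipulated efficiently [4, 21]. Its size may change exponentially from one order to another, so giving a learner a good order is giving it a great deal.

Let $m$ be the number of variables and $n$ the size of the smallest obdd for the target under a given ordering. Gavaldà and Guijarro [12] showed how to find this obdd in polynomial time with $n$ equivalence queries and $O(n^2m+nm\log m)$ membership queries. Nakamura reduced the membership queries to $2n(\lceil\log m\rceil+3n)$ in [16] and to $2n(\lceil\log m\rceil+2n)$ in [17]. All three algorithms need the whole ordering, and all have the bound $n$ on equivalence queries.

In this paper the learner receives only a partial order $P$, and $n$ is the minimum size over all linear extensions of $P$. Our main result, Theorem 12, finds an obdd of size exactly $n$ with at most $\lfloor (n-2)/r\rfloor+1$ equivalence queries, for any chosen $r\geq1$. The time is polynomial in $n$, $2^r$ and the number of ideals (downward closed sets) of $P$.

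For example, let the variables form a constant number of words, each with a known internal order, whose interleaving is unknown. There are exponentially many interleavings, and we find the best one in polynomial time. Fixing an interleaving in advance does not work even for two words of equal length. It puts the first half of one word before the second half of the other. Testing these halves for equality then takes exponential size, while another interleaving gives linear size.

For a total order, the same algorithm uses $n-1$ equivalence queries and $2n^2+n\lceil\log m\rceil$ membership queries, which is half the bound in [17]. Alternatively, for any fixed $\varepsilon>0$, it uses $O(1+n/\log(nm))$ equivalence queries and $O(n^2(nm)^\varepsilon)$ membership queries. This order of equivalence queries is optimal for deterministic polynomial-time learners.

We also show that the number of ideals is the right parameter. Obdds are polynomially learnable with respect to a class of partial orders *if and only if* these orders have polynomially many ideals (Theorem 21). The lower bound allows randomness, unlimited computation, and nonminimal hypotheses in any ordering. As in [12], hypotheses must be obdds; we claim nothing about other representations.

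Among related results, Nakamura [15] learns obdds of width two with no ordering given, Capelli et al. [5] learn tree decision diagrams over a given variable tree, and Yokomori [22] studies the learning of two-tape automata. Balcázar et al. [3] trade equivalence queries for membership queries in learning finite automata. Their logarithmic saving does not transfer to obdds through the reduction in [12], which can multiply the size by $m$. Our algorithm uses the observation tables of Angluin [2], the binary search of Rivest and Schapire [19], and the dynamic programming over sets of variables of Friedman and Supowit [10]. The probing of long edges by constant strings follows [12], and, as in [16], we store only actual nodes. Other sources are credited where they are used.

## 2 Definitions

Let $V=\{v_1,\ldots,v_m\}$, with $m\geq2$. Logarithms are in base 2. The empty assignment is $\lambda$. If $a$ and $e$ are assignments to disjoint sets of variables, $ae$ is their union. For a boolean function $g$ on $V$ and an assignment $a$ to $A\subseteq V$, the *subfunction* $g_a$ on $V\setminus A$ is given by $g_a(e)=g(ae)$.

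For an ordering $\pi$ of $V$, a *$\pi$-obdd* is a rooted acyclic graph with sinks 0 and 1. Each other node is labelled with a variable and has a 0-edge and a 1-edge. Along each path the labels occur in the order $\pi$, without repetition. An input determines a path from the root, and the sink reached is the value computed. The size $|D|$ of an obdd counts its nodes, always including both sinks. We write $\mathrm{size}_\pi(g)$ for the least size of a $\pi$-obdd for $g$.

The *prefixes* of an ordering are the $m+1$ sets formed by its initial segments. Given a family $\mathcal F$ of subsets of $V$, an ordering is *admissible* if all its prefixes are in $\mathcal F$. An obdd is admissible if it respects an admissible ordering. We assume that some ordering is admissible, and discard from $\mathcal F$ the sets that are prefixes of no admissible ordering. Put $N=|\mathcal F|$, so that $N>m$.

A *step* is a pair $s=(A,v)$ with $v\notin A$ and $A,A\cup\{v\}\in\mathcal F$. Steps are the edges of an acyclic graph on $\mathcal F$, and admissible orderings are its paths from $\emptyset$ to $V$.

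For a partial order $P$ on $V$, we take $\mathcal F$ to be the family of its ideals. The admissible orderings are then the linear extensions of $P$. The family can be listed in time polynomial in $N$ by starting from $\emptyset$ and adding one variable at a time.

The target function is $f$, and $n$ is the minimum of $\mathrm{size}_\pi(f)$ over admissible $\pi$. The learner knows $\mathcal F$ but not $n$. It may ask two kinds of queries.

- A *membership query* is an input $x$, and the answer is $f(x)$.
- An *equivalence query* is an obdd. The answer is YES if it computes $f$. Otherwise the answer is an input on which it is wrong, chosen adversarially.

For a step $s=(A,v)$, let $d_g(s)$ be the number of distinct subfunctions $g_a$, with $a$ an assignment to $A$, that depend on $v$.

**Fact 1** [4, 21]. *We have $\mathrm{size}_\pi(g)=2+\sum_{s\in\pi}d_g(s)$. Given an obdd for $g$ and assignments $a,b$ to the same set, one can decide in polynomial time whether $g_a=g_b$, and if not, find $e$ with $g(ae)\neq g(be)$.*

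A set $U\subseteq\{0,1\}^m$ is *$r$-universal* if every assignment to at most $r$ variables extends to a member of $U$.

**Fact 2** [18]. *An $r$-universal set of size $O(2^r r^{O(\log r)}\log m)$ can be constructed deterministically in time polynomial in $m$ and $2^r$.*

We fix such a set $U$, add $0^m$ and $1^m$ to it, and call its size $u_r$. For $r=1$ we take just these two strings, so $u_1=2$.

## 3 Learning Obdds with a Family of Orderings

The learner collects evidence, separately for each step, that certain nodes must exist. It then builds its hypothesis along an ordering that has the fewest such nodes.

**Definition 3.** A *table* gives each step $s=(A,v)$ a set $R_s$ of assignments to $A$, called *representatives*, and a set $E_s$ of assignments to $V\setminus A$. The *row* of any assignment $a$ to $A$ is $row_s(a)=(f(ae))_{e\in E_s}$. We require:

1. Distinct members of $R_s$ have distinct rows.
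2. For each $a\in R_s$ there are $e,e'\in E_s$, differing only in $v$, with $f(ae)\neq f(ae')$.
3. $|E_s|\leq2|R_s|$.

The *weight* of a path $\pi$ of steps is $w(\pi)=\sum_{s\in\pi}|R_s|$.

All these sets are initially empty, and nothing is ever removed from them.

**Definition 4.** A *head* is $\lambda$ or a member of some $R_s$. A *tail* is $\lambda$ or a member of some $E_s$. A *test* is an input obtained from a head and a tail with disjoint domains by filling in the remaining variables according to a member of $U$. A function *passes* if it agrees with $f$ on all tests.

**Lemma 5.** *If $g$ passes, then for each step $s=(A,v)$ the subfunctions $g_a$, $a\in R_s$, are distinct and depend on $v$. Hence $d_g(s)\geq|R_s|$, and $\mathrm{size}_\pi(g)\geq2+w(\pi)$ for every admissible $\pi$.*

*Proof.* Every $ae$ with $a\in R_s$ and $e\in E_s$ is a test. Apply conditions 1 and 2, and Fact 1. □

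Whenever we discuss a single ordering, we rename the variables so that it is $v_1,\ldots,v_m$ and write assignments as strings. We then write $R_l$, $E_l$ and $row_l$ for the step that reads $v_{l+1}$. Members of $R_l$ have length $l$, and members of $E_l$ have length $m-l$.

**Definition 6.** For admissible $\pi$, the obdd $H_\pi$ has one node for each $a\in R_l$. This node has *level* $l$ and label $v_{l+1}$.

The *trail* of the $c$-edge of $a\in R_j$ consists of the strings $ac^{l-j}$ for $j<l\leq m$. The *initial trail* consists of the strings $0^l$ for $0\leq l\leq m$. A trail *stops* at the least $l<m$ for which its string of length $l$ has the row of a member of $R_l$, and it points to that member. If it never stops, it points to the sink given by the value of $f$ on its last string.

Each edge goes where its trail points. The root is where the initial trail points.

Since $U$ contains both constant strings, the values of $f$ on the tests determine $H_\pi$. Clearly $|H_\pi|\leq2+w(\pi)$.

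**Lemma 7.** *Given an input $x$ on which $H_\pi$ is wrong, at most $\lceil\log m\rceil+1$ membership queries suffice to add a representative to a step of $\pi$, preserving the conditions of Definition 3.*

*Proof.* For $0\leq l\leq m$ define a string $p_l$ of length $l$. If the path of $x$ visits a node of level $l$, then $p_l$ is that node. Otherwise $p_l$ is the string of length $l$ on the trail that the path is following. Put
$$\varphi(l)=f(p_l\,x_{l+1}\cdots x_m).$$
The values $\varphi(0)=f(x)$ and $\varphi(m)=H_\pi(x)$ are known and different. Binary search finds $l$ with $\varphi(l)\neq\varphi(l+1)$.

Let $z=x_{l+2}\cdots x_m$. Let $q$ be the string of length $l+1$ on the trail followed between levels $l$ and $l+1$. It extends $p_l$ by one bit, and this bit is $x_{l+1}$ if a node of level $l$ is visited. Ask for $f(qz)$. There are two cases.

1. $f(qz)\neq\varphi(l)$. Then $q\neq p_lx_{l+1}$ and $f(p_l0z)\neq f(p_l1z)$. No node of level $l$ is visited, so the trail did not stop there. Thus the row of $p_l$ differs from the rows of all members of $R_l$. Add $p_l$ to $R_l$, and add $0z$ and $1z$ to $E_l$.
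2. $f(qz)=\varphi(l)$. Then $f(qz)\neq f(p_{l+1}z)$, so $q\neq p_{l+1}$. The trail therefore stops at level $l+1$, and $q$ has the row of $p_{l+1}\in R_{l+1}$. In particular $q$ satisfies condition 2. Add $q$ to $R_{l+1}$, and add $z$ to $E_{l+1}$, which separates $q$ from $p_{l+1}$.

In both cases all three conditions are preserved. □

**Theorem 8.** *Given $\mathcal F$, an admissible obdd of size $n$ for the target can be learned in time polynomial in $n$ and $N$.*

*Proof.* Take $r=1$ and repeat the following round.

- **(A)** Ask membership queries for the tests not yet asked. Find an admissible ordering $\pi$ of least weight $w_0$ by a shortest-path computation. Let $H=H_\pi$, and let $h$ be its function.
- **(B)** If $h$ is wrong on some test, apply Lemma 7 and end the round.
- **(C)** Ask $H$ as an equivalence query. If the answer is YES, output $H$. Otherwise apply Lemma 7.

Lemma 5, applied to $f$ and an optimal ordering, shows that in every round
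$$w_0\leq n-2. \tag{1}$$
If $h$ passes, the same lemma gives
$$\mathrm{size}_\sigma(h)\geq2+w(\sigma)\geq2+w_0\geq|H|\quad\text{for all admissible }\sigma. \tag{2}$$
So every obdd asked in (C) is a minimum admissible obdd for its own function, and has size $2+w_0\leq n$. In particular the output has size $n$.

Every round but the last adds a representative to a step of $\pi$. By (1), no step ever has more than $n-1$ representatives. There are at most $mN$ steps, so there are at most $mNn$ rounds. Each takes polynomial time. □

## 4 Saving Equivalence Queries

The bound just obtained on equivalence queries is $mNn$. One reason is that a counterexample may help with only one of the competing orderings. Another is that it may reveal only one node. We now arrange that consecutive equivalence queries differ in size by at least $r$, whichever orderings they use.

**Definition 9.** Suppose $h$ passes. A step $s$ is *complete* for $h$ if $d_h(s)=|R_s|$. A path is complete for $h$ if all its steps are.

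The next lemma is an obdd counterpart of the conformance tests of Vasilevskii [20] and Chow [6]. For automata one tries all short strings between a head and a tail. Here a few unknown nodes may be spread over many levels, and universal sets take the place of short strings.

**Lemma 10.** *Let $g\neq h$ both pass, and let $\pi$ be an admissible ordering that is complete for $h$. Then $\mathrm{size}_\pi(g)\geq2+w(\pi)+r$.*

*Proof.* Consider only $\lambda$ and the heads and tails belonging to steps of $\pi$. A *failure* is a triple $(a,y,e)$, with $a$ a head and $e$ a tail, such that $aye$ has length $m$ and $g(aye)\neq h(aye)$. Since $g\neq h$, there is a failure with $a=e=\lambda$.

Choose a failure with $y$ as short as possible. Then $y$ is nonempty, as otherwise $ae$ would be a test. Let $j=|a|$ and $k=|ay|$, and let $b_l$ be the prefix of $ay$ of length $l$.

Fix $l$ with $j<l<k$. By minimality, $g_{b_l}$ and $h_{b_l}$ agree on $E_l$. We make two observations.

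(i) *If $h_{b_l}$ depends on $v_{l+1}$, so does $g_{b_l}$.* By completeness, $h_{b_l}=h_{a'}$ for some $a'\in R_l$. So $g_{b_l}$ takes the values $row_l(a')$ on $E_l$, and condition 2 applies.

(ii) *$g_{b_l}\neq g_{a'}$ for every $a'\in R_l$.* Suppose equality holds. Then $h_{b_l}$ takes the values $row_l(a')$ on $E_l$, so it depends on $v_{l+1}$. By completeness it equals $h_{a''}$ for some $a''\in R_l$, and condition 1 forces $a''=a'$. Thus replacing $b_l$ by $a'$ changes the value of neither $g$ nor $h$. This gives a failure with head $a'$ and a middle part of length $k-l<|y|$, a contradiction.

Let $L$ be the set of $l$, $j<l<k$, for which $g_{b_l}$ depends on $v_{l+1}$. By (ii) and Lemma 5, the step reading $v_{l+1}$ has $d_g\geq|R_l|+1$ for each $l\in L$. It remains to show that $|L|\geq r$.

Suppose $|L|<r$. Choose $x\in U$ that agrees with $ay$ on $v_{j+1}$ and on all $v_{l+1}$ with $l\in L$. Put $b'_l=a\,x_{j+1}\cdots x_l$. We claim that
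$$g_{b'_l}=g_{b_l}\quad\text{and}\quad h_{b'_l}=h_{b_l}\qquad(j\leq l\leq k).$$
This is clear for $l=j$. In passing from $l$ to $l+1$, the same bit is appended to both strings if $l=j$ or $l\in L$. For any other $l$, neither $g_{b_l}$ nor, by (i), $h_{b_l}$ depends on the appended bit. The claim follows by induction.

Hence $g(b'_ke)\neq h(b'_ke)$. But $b'_ke$ is a test and both functions pass, a contradiction. □

To use this lemma we need all light orderings to be complete at the same time. There may be exponentially many of them, but they can be checked together.

**Lemma 11.** *Let an obdd $H$ compute a function $h$ that passes, and let $W\geq1$. In time polynomial in $N$, $W$, $|H|$ and the size of the table, we can do one of the following:*

1. *establish, without queries, that every admissible ordering of weight less than $W$ is complete for $h$;*
2. *find an incomplete step $s$ of such an ordering and, with at most $|E_s|+2$ membership queries, either add a representative to $R_s$ or find an input on which $h$ is wrong.*

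*Proof.* Call $A\in\mathcal F$ *reached* if some complete path of weight less than $W$ leads from $\emptyset$ to $A$. Along a step $s$, the number of distinct subfunctions of $h$ grows by at most $d_h(s)$. So $h$ has at most $W$ subfunctions at a reached set.

Process the sets in order of cardinality. For each reached $A$, store the least weight of a complete path to it, and a list with one assignment to $A$ for each subfunction. Using this list and Fact 1, we decide which steps $(A,v)$ are complete. We obtain the list for $A\cup\{v\}$ by extending each assignment in both ways and removing duplicate subfunctions.

For each incomplete step leaving a reached set, a shortest-path computation tells whether it lies on an admissible ordering of weight less than $W$. If any such ordering is incomplete, its first incomplete step leaves a reached set. So if the search finds no step, the first alternative holds.

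Otherwise we have a step $s=(A,v)$ as required. The list at $A$ provides an assignment $b$ such that $h_b$ depends on $v$ and differs from every $h_a$, $a\in R_s$. Query $f(be)$ for all $e\in E_s$, and make two further queries as follows.

- If $h_b$ agrees on $E_s$ with some $h_a$, $a\in R_s$, find $e_1$ with $h(be_1)\neq h(ae_1)$. Query these two inputs.
- Otherwise find $e_1,e_2$, differing only in $v$, with $h(be_1)\neq h(be_2)$. Query these two inputs.

If some answer disagrees with $h$, we are done. If not, add $b$ to $R_s$ and the one or two new assignments to $E_s$. In the first case $b$ inherits condition 2 from $a$, and $e_1$ separates it from $a$. In the second case the row of $b$ was already new, and $e_1,e_2$ give condition 2. □

**Theorem 12.** *There is a deterministic algorithm that, given $\mathcal F$ and an integer $r\geq1$, outputs an admissible obdd of minimum size $n$ for the target, in time polynomial in $n$, $N$ and $2^r$. It asks at most*
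$$\left\lfloor\frac{n-2}{r}\right\rfloor+1$$
*equivalence queries, each an admissible obdd of size at most $n$, and $O(u_r\,m^2N^2(n+r)^2)$ membership queries. If only one ordering is admissible, it asks at most*
$$u_r\,n^2+n\lceil\log m\rceil$$
*membership queries.*

*Proof.* Run the algorithm of Theorem 8 with an $r$-universal set, inserting the following between (B) and (C).

- **(B′)** Apply Lemma 11 with $W=w_0+r$. If it adds a representative, end the round. If it finds an error of $h$, apply Lemma 7 and end the round.

Statements (1) and (2) remain valid. They give the minimality of the output and the size bound on the hypotheses.

Every round but the last adds one representative, to a step lying on an ordering of weight less than $w_0+r\leq n-2+r$. So the final number $t$ of representatives is at most $mN(n+r)$. There are $t+1$ rounds, and the time bound follows.

We next count equivalence queries. Let $H=H_\pi$ be one of them, asked when the least weight is $w_0$. Let $H'$ be the next one, and let $h,h'$ be their functions. The counterexample to $H$ raises the weight of $\pi$. By Lemma 5, $\mathrm{size}_\pi(h')>2+w_0=|H|$, so $h'\neq h$.

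Now consider the table as it was when $H$ was asked. Tests are never discarded, so both $h$ and $h'$ pass for this table. Let $\sigma$ be the ordering of $H'$. If $w(\sigma)\geq w_0+r$, Lemma 5 gives $|H'|\geq2+w_0+r$. Otherwise (B′) established that $\sigma$ is complete for $h$, and Lemma 10 gives
$$|H'|\geq2+w(\sigma)+r\geq2+w_0+r.$$
In both cases $|H'|\geq|H|+r$. All sizes lie between 2 and $n$, which proves the bound.

For membership queries, there are at most $t+1$ heads and $2t+1$ tails, hence at most $u_r(t+1)(2t+1)$ tests. Each is asked once. Lemmas 7 and 11 use at most $t(2t+\lceil\log m\rceil+3)$ further queries. This gives the general bound.

Finally, suppose only one ordering is admissible. Then $t\leq n-2$ by (1). By (2), the ordering is complete whenever $h$ passes, so (B′) asks nothing. Put $t_l=|R_l|$. A member of $R_j$ and a member of $E_k$ give no test if $j>k$, one test if $j=k$, and at most $u_r$ tests if $j<k$. As $u_r\geq2$, these pairs give at most
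$$2\sum_k t_k^2+2u_r\sum_{j<k}t_jt_k\leq u_rt^2$$
tests. The pairs involving $\lambda$ give at most $u_r(3t+1)$ more, and Lemma 7 uses at most $t(\lceil\log m\rceil+1)$ queries. The sum is at most $u_r(t+2)^2+t\lceil\log m\rceil$. □

**Corollary 13.** *(i) For a given ordering, the minimum obdd is learnable in polynomial time with $n-1$ equivalence queries and $2n^2+n\lceil\log m\rceil$ membership queries.*

*(ii) Fix $\varepsilon>0$. Given $\mathcal F$, a minimum admissible obdd is learnable in time polynomial in $n$ and $N$ with $O(1+n/\log(nm))$ equivalence queries. For a single ordering this takes $O(n^2(nm)^\varepsilon)$ membership queries.*

*Proof.* For (i), take $r=1$.

For (ii), run the algorithm with $r=\lceil(\varepsilon/2)\log n'\rceil$ for $n'=m,2m,4m,\ldots$ Abandon a run if it is about to exceed $\lfloor(n'-2)/r\rfloor+1$ equivalence queries. A run with $n'\geq n$ is never abandoned.

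If $n\leq m$, there is a single run, with $O(1+n/\log m)$ equivalence queries. Otherwise the runs use $\sum_{n'}O(n'/\log n')=O(n/\log n)$ in total. There are $O(\log n)$ runs, and in each $u_r\leq(nm)^{\varepsilon/2+o(1)}$. This gives the other bounds. □

## 5 Negative Results

The number of equivalence queries in Corollary 13(ii) cannot be improved in order. The proof is the usual hidden-key argument (compare [3]).

**Theorem 14.** *Let $k,b\geq1$ and $m\geq\lceil\log k\rceil+b$, and fix an ordering. A deterministic learner that asks at most $2^b-2$ membership queries on targets of size at most $k(b+1)+1$ must ask at least $k$ equivalence queries on one of them.*

*Proof.* Take a decision tree with $k$ leaves on the first $\lceil\log k\rceil$ variables. At each leaf, accept if the next $b$ bits equal a key belonging to that leaf. The size is at most $k(b+1)+1$.

The adversary answers 0 to membership queries at leaves whose keys it has not fixed. At least two candidates always remain for each such key. On an equivalence query, it fixes one more key so that the hypothesis is wrong at that leaf, and returns a counterexample there. The target is undetermined until all $k$ keys are fixed. □

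For a polynomial-time learner we may take $m=k$ and $b=O(\log k)$. This forces $\Omega(n/\log(nm))$ equivalence queries.

We turn to the dependence on the number of ideals. For a subset $X$ of a partial order, let $I(X)$ be the number of ideals of the order induced on $X$. Then $I(X)\leq2^{|X|}$. Adding an element at most doubles $I(X)$, and reversing the order leaves it unchanged. Two sets are *unrelated* if they are disjoint and no element of one is comparable with an element of the other.

We first show that an order with many ideals has unrelated subsets that each have many ideals. Fox [8] and Fox and Pham [9] prove results of this kind with subsets measured by cardinality. The next proof begins by passing to a nearly uniform subfamily, in the spirit of [1].

**Lemma 15.** *A partial order covered by $c$ chains has at most $G^4\,2^{16c+4}$ ideals $Z$ with $I(Z)\leq G$.*

*Proof.* Partition the order into $c$ chains, possibly empty. Identify an ideal $Z$ with the vector $(Z_1,\ldots,Z_c)$ of the sizes of its intersections with the chains. Intersection of ideals becomes coordinatewise minimum.

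Let $\mathcal Z$ be the family to be counted, and let $M=|\mathcal Z|\geq1$. For $Z\in\mathcal Z$, let $M_i(Z)$ count the members that agree with $Z$ in the first $i$ coordinates. Define
$$\sigma_i(Z)=\left\lfloor\log_{16}\frac{M_{i-1}(Z)}{M_i(Z)}\right\rfloor .$$
These are nonnegative integers whose sum lies between $\log_{16}M-c$ and $\log_{16}M$. There are at most $\binom{\lfloor\log_{16}M\rfloor+c}{c}\leq2^cM^{1/4}$ such vectors. So some subfamily $\mathcal Z'$ with $|\mathcal Z'|\geq2^{-c}M^{3/4}$ has a common vector $\sigma$. Write $\sigma(J)=\sum_{i\in J}\sigma_i$ and $S=\sigma(\{1,\ldots,c\})$.

We claim that at most $M\cdot16^{-\sigma(J)}$ members of $\mathcal Z'$ have prescribed coordinates on $J$. Call these members *good*. Draw a uniform member of $\mathcal Z$ and reveal its coordinates in order. Suppose $i\in J$ and the first $i-1$ coordinates are those of a good member $Z$. Then coordinate $i$ takes its prescribed value with conditional probability $M_i(Z)/M_{i-1}(Z)\leq16^{-\sigma_i}$. Multiplying over $i\in J$ proves the claim.

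For $Z,Z'\in\mathcal Z'$, let $J(Z,Z')=\{i: Z'_i\leq Z_i\}$. The sets $J(Z,Z')$ and $J(Z',Z)$ together cover all coordinates. Hence some $Z$ has $\sigma(J(Z,Z'))\geq S/2$ for at least half of all $Z'\in\mathcal Z'$.

Classify these $Z'$ by the pair $(J(Z,Z'),\,Z\cap Z')$. There are at most $2^cG$ classes, because $Z\cap Z'$ is an ideal of $Z$. The pair determines $Z'$ on $J(Z,Z')$, so each class has at most $M\cdot16^{-S/2}\leq4^cM^{1/2}$ members. Therefore
$$2^{-c-1}M^{3/4}\leq2^cG\cdot4^cM^{1/2},$$
which is the stated bound. □

**Lemma 16.** *A partial order $P$ with at most $m$ elements has unrelated subsets $X,Y$ with*
$$\min\{I(X),I(Y)\}\geq\left(\frac{I(P)}{2^{48}(m+1)}\right)^{1/72}.$$

*Proof.* Let $G\geq1$ be the largest value of the left side, with empty sets allowed. Let $c$ be the size of a largest antichain. Halving this antichain shows that $2^{\lfloor c/2\rfloor}\leq G$, so $2^c\leq2G^2$. By Dilworth's theorem [7], $P$ is covered by $c$ chains.

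Let $F_0,F_1,\ldots$ be the prefixes of a linear extension. For an ideal $Z$, put $X_i=F_i\setminus Z$ and $Y_i=Z\setminus F_i$. These sets are unrelated, because $Z$ and $F_i$ are both ideals.

Take the least $i$ with $I(Y_i)\leq G$; it exists because the last $Y_i$ is empty. If $i=0$, then $I(X_i)=1$. Otherwise $I(Y_{i-1})>G$, so $I(X_{i-1})\leq G$ and $I(X_i)\leq2G$.

The triple $(i,X_i,Y_i)$ determines $Z$. Moreover, $Y_i$ is an ideal of $P\setminus F_i$, and $X_i$ is an ideal of $F_i$ with its order reversed. Two applications of Lemma 15 give
$$I(P)\leq(m+1)\left((2G)^4\,2^{16c+4}\right)^2\leq(m+1)\,2^{48}G^{72}. \qquad □$$

Each unrelated set will hold an encoding of a word, divided in two along a hidden ideal.

**Lemma 17.** *Let $\ell,b\geq1$ be integers and suppose $\log I(X)\geq10\ell+15b$. There are a family $\mathcal A$ of $2^b$ ideals of $X$ and a map $\mathrm{enc}:\{0,1\}^\ell\to\{0,1\}^X$ with the following property. For all $y\neq z$ and all distinct $A,A'\in\mathcal A$, the assignments $\mathrm{enc}(y)$ and $\mathrm{enc}(z)$ differ somewhere in $A\triangle A'$.*

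*Proof.* Put $d=2\ell+2b$, and let $c$ be the size of a largest antichain in $X$. We find ideals at pairwise distance $|A\triangle A'|\geq d$ in two ways.

First, partition $X$ into $c$ chains. For a fixed ideal $A$, summing over all ideals gives
$$\sum_{A'}2^{-|A\triangle A'|}\leq\Big(\sum_{i\in\mathbb Z}2^{-|i|}\Big)^c=3^c.$$
So at most $3^c2^d$ ideals lie within distance $d$ of $A$. Greedy selection yields at least $I(X)\,3^{-c}2^{-d}$ ideals.

Second, use the $2^c$ ideals generated by the subsets of a largest antichain. Their distances are at least those of the generating subsets. The corresponding sum is at most $(3/2)^c$, and greedy selection yields at least $(4/3)^c2^{-d}$ ideals.

Use the first way if $4^c\leq I(X)$ and the second otherwise. Since $\log_43<4/5$, we obtain at least $I(X)^{1/5}2^{-d}\geq2^b$ ideals. Keep $2^b$ of them.

Now choose $\mathrm{enc}$ uniformly at random. There are fewer than $2^{2\ell+2b}$ choices of $y,z,A,A'$, and each violates the property with probability at most $2^{-d}$. So a suitable map exists. □

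We also need regular low-density parity-check codes.

**Fact 18** [11, Chapter 2]. *There are constants $\delta>0$ and $k_0\geq2/\delta$ with the following property. For every multiple $k\geq k_0$ of 6, there is a binary linear code $C_k$ of length $k$, dimension at least $k/2$ and minimum distance at least $\delta k$. It is defined by parity checks on six coordinates each, with every coordinate in three checks.*

**Lemma 19.** *There is a constant $0<\gamma<1$ for which the following holds. Let $k,\ell\geq k_0$ be multiples of 6, and let $K=3k$. Suppose a partial order $P$ on $V$ has pairwise unrelated subsets $X_1,\ldots,X_K,Y$, each with at least $2^{25K\ell}$ ideals. Then there are a function $f^*$ and a random function $f_A$ such that:*

1. *every $f_A$ has an admissible obdd of size at most $4^\ell m+2$;*
2. *every obdd for $f^*$, in any ordering, has size at least $2^{\gamma K\ell}$;*
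3. *$\Pr[f_A(x)\neq f^*(x)]\leq2^{-K\ell}$ for every input $x$.*

*Proof.* Number the $K$ incidences between coordinates and checks of $C_k$. For a tuple of $K$ words of $\ell$ bits, one per incidence, consider two conditions.

- ($\alpha$) At each coordinate, the three words are equal and belong to $C_\ell$.
- ($\beta$) At each check, the six words sum to zero modulo 2.

Let $\Gamma$ be the set of tuples satisfying both. These are the $k\times\ell$ matrices with rows in $C_\ell$ and columns in $C_k$, with each row written three times. Dimensions and distances multiply in a product code. So $|\Gamma|\geq2^{K\ell/12}$, and distinct members of $\Gamma$ differ in at least $\Delta=\delta^2K\ell\geq2$ bits.

Since $|Y|\geq\log I(Y)$, we can list $2K\ell$ variables of $Y$ in an order compatible with $P$. Divide the list into $2K$ consecutive words. The first $K$ words form a tuple $y$, arranged so that the incidences of each coordinate are consecutive. The last $K$ form a tuple $z$, arranged so that the incidences of each check are consecutive.

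Apply Lemma 17 to each $X_j$ with $b=K\ell$, obtaining $\mathcal A_j$ and $\mathrm{enc}_j$. Choose each $A_j\in\mathcal A_j$ uniformly. The functions are defined as follows, and ignore all other variables.

- $f^*$ accepts if $y=z\in\Gamma$ and, for each $j$, the input equals $\mathrm{enc}_j(y_j)$ on $X_j$.
- $f_A$ accepts if $y$ satisfies ($\alpha$), $z$ satisfies ($\beta$) and, for each $j$, the input agrees with $\mathrm{enc}_j(y_j)$ on $A_j$ and with $\mathrm{enc}_j(z_j)$ on $X_j\setminus A_j$.

For part 1, insert $A_j$ into the list immediately after $y_j$, and $X_j\setminus A_j$ immediately after $z_j$. Order each inserted set compatibly with $P$. The resulting list respects $P$, since the sets $X_1,\ldots,X_K,Y$ are unrelated and $A_j$ is an ideal of $X_j$. It therefore extends to a linear extension of $P$.

In the first half, an obdd need only remember the word of the current coordinate. In the second half, it need only remember the current word and the sum of the earlier words of the current check. It rejects as soon as a condition fails. Thus $4^\ell$ nodes per variable suffice.

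For part 2 we use a standard argument on trellises of codes [14]. Let $D$ compute $f^*$. Cut its ordering into $q=\lceil2/\delta^2\rceil$ consecutive segments, each containing fewer than $\Delta$ variables of $y$. This is possible because $\lceil\Delta\rceil-1\geq\Delta/2$.

For each member of $\Gamma$, choose an accepted input with that value of $y$, and record the node reached after each segment. Suppose two members have the same record. Take a segment where their values of $y$ differ, and copy that segment from the second input into the first. The new input is accepted, so its $y$ belongs to $\Gamma$. Yet it differs from the first member in at least one and fewer than $\Delta$ bits, which is impossible. Hence $|D|^q\geq|\Gamma|$, and we may take $\gamma=1/(12q)$.

For part 3, the two functions agree whenever $y=z$. Fix an input with $y_j\neq z_j$ for some $j$. Then $f^*$ rejects it. At most one $A_j\in\mathcal A_j$ satisfies the condition on $X_j$ in the definition of $f_A$. Indeed, by Lemma 17, two different choices demand opposite values of some variable in their symmetric difference. So $f_A$ accepts with probability at most $2^{-K\ell}$. □

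The adversary in the next proof answers according to a function that has no small representation. This is the certificate method of Hellerstein et al. [13].

**Theorem 20.** *There are constants $\eta>0$ and $\rho_0$ such that the following holds. Let $P$ be any partial order on $m$ variables with $I(P)=m^\rho$ and $\rho\geq\rho_0$. Put*
$$B=m^{\eta\rho^{1/8}}.$$
*Consider a randomized learner, with unlimited computation, that asks at most $B$ queries. Suppose its hypotheses and output are obdds of size at most $B$, in arbitrary orderings. Then for some target with an admissible obdd of size $O(m^3)$, and some choice of counterexamples, it succeeds with probability less than $1/2$.*

*Proof.* Let $\ell$ be the least multiple of 6 with $\ell\geq\log(m+1)+48$. Let $K$ be the largest multiple of 18 with $K\leq\rho^{1/8}/4$. Since $\rho\leq m$, a large enough $\rho_0$ ensures that
$$k_0\leq\ell\leq2\log m\quad\text{and}\quad K\geq\max\{3k_0,\ \rho^{1/8}/8\}.$$

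By Lemma 16, every subset $X$ of $P$ contains two unrelated subsets, each of which, say $X'$, satisfies
$$\log I(X')+\ell\geq\frac{\log I(X)+\ell}{72}.$$
Apply this recursively to depth $i=\lceil\log(K+1)\rceil$. Then $2^i\leq2K$, so $72^i\leq(2K)^7$. We obtain at least $K+1$ pairwise unrelated sets $X'$, each with
$$\log I(X')\geq\frac{\rho\log m}{(2K)^7}-\ell\geq\frac{(4K)^8\,\ell/2}{(2K)^7}-\ell\geq25K\ell.$$
So Lemma 19 applies, and its targets $f_A$ have admissible obdds of size $O(m^3)$. With $\eta=\gamma/16$ we have $B\leq2^{\gamma K\ell/2}$. Hence every obdd $D$ that the learner may use differs from $f^*$ on some input. Fix one such input $x_D$ for each $D$.

Fix the learner's random choices. Run it, answering membership queries according to $f^*$ and each equivalence query $D$ with $x_D$. Collect the membership queries, the counterexamples, and the input $x_D$ for the final output $D$, if there is one. This gives at most $B+1$ inputs, which do not depend on $A$.

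Let the teacher for $f_A$ answer $x_D$ whenever this is a valid counterexample. If $f_A$ agrees with $f^*$ on the collected inputs, the run with this teacher is the run just described, and the learner fails. By part 3 of Lemma 19, the learner succeeds with probability at most $(B+1)2^{-K\ell}<1/2$ over $A$. Averaging over its random choices gives a fixed target with the same bound. □

We have not optimized the exponent $1/8$. Any positive exponent gives the characterization announced in the introduction.

**Theorem 21.** *For any class $\mathcal P$ of finite partial orders, the following are equivalent.*

1. *The number of ideals of $P\in\mathcal P$ is bounded by a polynomial in its number $m$ of elements.*
2. *Given $P\in\mathcal P$, an obdd of minimum size $n$ over all linear extensions of $P$ can be learned deterministically in time polynomial in $n$ and $m$, with $O(1+n/\log(nm))$ equivalence queries.*
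3. *Given $P\in\mathcal P$, some randomized learner with unlimited computation outputs an obdd for the target with probability at least $2/3$, where the number of queries and the sizes of all its obdds, in arbitrary orderings, are polynomial in $n$ and $m$.*

*Proof.* Corollary 13(ii) shows that 1 implies 2, and 2 clearly implies 3.

Suppose 3 holds. On targets of size $O(m^3)$, the learner's number of queries and the sizes of its obdds are at most $m^C$ for some constant $C$. We may stop it whenever it would exceed this bound. If 1 fails, then $\rho=\log I(P)/\log m$ is unbounded on $\mathcal P$. Choosing $P$ with $\rho\geq\rho_0$ and $\eta\rho^{1/8}\geq C$ contradicts Theorem 20. □
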